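# A spectral adjustment for spatial confounding without an outcome model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral adjustment removes an unmeasured spatial confounder by assuming that its dependence on the exposure fades at high frequencies. It was derived for a linear predictor without interference. We show that the outcome model can be dropped when the exposure and confounders are jointly stationary Gaussian fields and the exposure has a Matérn-type spectrum of smoothness $\nu$. The outcome may be any measurable function of the exposure within distance $R$, any finite number of confounders, and noise. Suppose the standardized confounding at frequency $\omega$ is at most $A(|\omega|)$, for a given nonincreasing $A$. For $R=0$, causal effects are identified if and only if $A(r)\to0$. For $R>0$, they are identified if and only if $\int_1^\infty r^{-2}\log\{1/A(r)\}\,dr=\infty$.

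We then estimate the effect of a finite shift of the exposure from one realization. The exposure is fully observed, outcomes with bounded fourth moments are recorded at $n$ separated sites, and the confounder residuals are weakly dependent. Up to a factor $n^{o(1)}$, the minimax error is $n^{-a/(2a+2\nu)}$ for $R=0$ and $A(r)=(1+r)^{-a}$. It is $n^{-\pi^{-1}\arcsin\operatorname{sech}(\pi R/2\phi)}$ for $R>0$ and $A(r)=e^{-\phi r}$. Both exponents equal those of the linear model with one confounder. They are attained by extrapolating importance weights across spatial scales.

## 1 Introduction

Environmental studies often ask how an outcome would change if an exposure were lowered throughout a region. The answer must usually come from one observational map, in which unmeasured spatial variables affect both exposure and outcome. The bias they cause depends on the scales at which they vary (Paciorek, 2010). Guan et al. (2023) made this precise for jointly Gaussian fields: the slope of a linear model is identified if the regression of the confounder on the exposure vanishes at high frequencies. Their argument relies on linearity, which equates the response to a small local perturbation with the response to a large regional one. Curvature, effect modification by the confounder and spillover each break this equality. In this paper we determine what the spectral assumption delivers without a model for the outcome.

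Most later theory concerns the slope. Dupont et al. (2022) and Gilbert et al. (2025) prove consistency when the exposure has a non-spatial component. Datta and Stein (2025) give conditions for infill estimability with a purely spatial exposure, and Tang et al. (2026) study identification under parametric covariances. Huang (2026) obtains an exact infill criterion and minimax rates for the slope. That paper also treats counts, and it treats nonlinear effects under the stronger condition of Cameron–Martin-negligible confounding.

Other work reaches beyond the slope by different routes. Gilbert et al. (2021) identify shift effects nonparametrically using location as a proxy, under a positivity condition. Papadogeorgou and Samanta (2023) handle interference and confounding together in a Bayesian model. Khot et al. (2026) do so nonparametrically, assuming that a substitute confounder can be recovered from the exposures. We are not aware of an identification criterion or a minimax rate under the spectral assumption with an unrestricted outcome function.

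We keep the Gaussian model of Guan et al. for the exposure and confounders, and allow an arbitrary outcome function with interference of bounded range. The exposure has a Matérn-type spectrum, and outcomes are observed at separated sites in a growing region. Theorem 1 gives a necessary and sufficient condition for identification. Theorem 2, the main result, gives the minimax exponent for the shift-response curve whenever the confounding has a limiting decay rate, and shows that linearity would not improve it. Theorem 3 attains this exponent for polynomial decay and no interference, using $O(\log n)$ exposure readings per site and an unknown exposure spectrum.

The construction combines several known ideas. Fine-scale exposure serves as an approximate instrument (Woodward et al., 2024), and the smoothed exposure as a control variable (Imbens and Newey, 2009). Our weights play the role of the treatment bridge function of proximal inference (Cui et al., 2024). The extrapolation is related to simulation–extrapolation (Cook and Stefanski, 1994), sparse grids (Smolyak, 1963) and stable analytic continuation (Demanet and Townsend, 2019). The new step is to combine the instruments from all scales in one generating function, whose expectation continues analytically to the causal effect.

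## 2 Continuous-space modeling framework

Let $X(s)\in\mathbb R$ be the exposure and $Z(s)\in\mathbb R^q$ the unmeasured confounders at $s\in\mathbb R^d$. The number $q$ is finite, but it is unknown and no bound on it is assumed. Let $B$ be the closed ball of radius $R\ge0$ about the origin. The potential outcome at site $s_i$ under a continuous exposure surface $x$ is
$$
Y_i(x)=G_i\{x(s_i+\cdot)|_B,\;Z(s_i),\;\varepsilon_i\},\qquad i=1,\dots,n. \tag{1}
$$
The $G_i$ are unknown Borel functions and may differ between sites. The $\varepsilon_i$ are independent standard normal variables, independent of $(X,Z)$. Binary and count outcomes are included, and $R=0$ means no interference. We observe $Y_i=Y_i(X)$ and, except in Section 3.4, the whole field $X$.

The target of estimation is the shift-response curve
$$
\Delta(c)=\frac1n\sum_{i=1}^n \mathrm E\,Y_i(X+c),\qquad |c|\le c_0,
$$
for a fixed $c_0>0$. The *linear model* is the special case with $q=1$ and
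$$
Y_i(x)=\int_B x(s_i+u)\,\mu(du)+\beta_zZ(s_i)+\varepsilon_i
$$
for a signed measure $\mu$. For $R=0$ this is the model of Guan et al., and $\Delta(c)=\beta_xc$ with $\beta_x=\mu(B)$.

### 2.1 Spectral representation of confounding

Fix $\nu>0$ and a constant $M\ge27$.

**A1.** The field $(X,Z)$ is jointly stationary and Gaussian with mean zero. The spectral density $f$ of $X$ satisfies $M^{-1}\le f(\omega)(1+|\omega|)^{2\nu+d}\le M$.

We use the continuous version of $X$ and write $X(s)=\int e^{\mathrm i\omega^Ts}\mathcal X(d\omega)$. Then
$$
Z(s)=\hat Z(s)+\delta(s),\qquad \hat Z(s)=\int e^{\mathrm i\omega^Ts}\alpha(\omega)\,\mathcal X(d\omega),
$$
where $\delta$ is independent of $X$. The function $\alpha(\omega)\in\mathbb C^q$ is the projection operator of Guan et al.

**A2.** $\mathrm{Cov}\{\delta(s)\}=I_q$, and $|\alpha(\omega)|\le A(|\omega|)$ for a given nonincreasing function $A:[0,\infty)\to[0,\infty)$.

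An invertible linear transformation of $Z$ can be absorbed in $G_i$. Thus A2 requires a nonsingular residual covariance and measures confounding in residual standard deviations. It allows every frequency to be confounded.

**A3.** The sites are at least one unit apart. The covariance matrix of $\{\delta(s_1),\dots,\delta(s_n)\}$ has largest eigenvalue at most $M$, and $\mathrm EY_i^4\le M$.

A fully observed $X$ reveals $f$, so we treat $f$ as known until Section 3.4. For given $f$ and sites, the minimax error is
$$
\rho_n=\inf_{\hat\Delta}\ \sup\Big\{\mathrm E\sup_{|c|\le c_0}|\hat\Delta(c)-\Delta(c)|^2\Big\}^{1/2},
$$
where the outer supremum is over all models (1) satisfying A1–A3. Let $\rho_n^{\rm lin}\le\rho_n$ be the same quantity for the linear model. All results hold for every sequence of designs allowed by A3.

### 2.2 Identification

The decisive condition is
$$
\lim_{r\to\infty}A(r)=0\quad\text{if }R=0,\qquad\qquad \int_1^\infty\frac{\log\{1/A(r)\}}{r^2}\,dr=\infty\quad\text{if }R>0. \tag{2}
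$$

**Theorem 1.** *Assume (1) and A1–A3.*

*(a) If (2) holds, the law of $(X,Y_i)$ determines the distribution of $Y_i(X+c)$ for every $c$. It also determines the distribution of $Y_i(x)$ for almost every $x$ under the law of $X$. Moreover, $\rho_n\to0$.*

*(b) If (2) fails, there are two linear models with the same law for the data and different values of $\Delta(c)$ for every $c\ne0$. In this case $\inf_n\rho_n^{\rm lin}>0$.*

Without interference, unconfoundedness at high frequencies therefore identifies the dose-response curve almost everywhere, with arbitrary effect modification. With interference, the smoothed exposure $\hat Z$ can imitate a spillover. The integral in (2) is the classical criterion for whether a compactly supported kernel can have a Fourier transform bounded by $A$ (Ingham, 1934; Koosis, 1988). The proof is in Supplemental Section S6.

## 3 Continuous-space estimation strategies

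### 3.1 Calibrated filters

A *filter* is an even function $v$ for which
$$
\|v\|_*^2=\sum_{k\in\mathbb Z^d}\ \operatorname*{ess\,sup}_{\omega\in k+[0,1]^d}|v(\omega)|^2f(\omega)
$$
is finite. It defines the observable field $V(s)=\int e^{\mathrm i\omega^Ts}v(\omega)\mathcal X(d\omega)$, and $\mathrm E|V(s)|^2\le\|v\|_*^2$. A real filter is *calibrated* if $\mathrm{Cov}\{V(s),X(s+u)\}=1$ for all $u\in B$. Its *leakage* is
$$
\ell(v)=\int A(|\omega|)\,|v(\omega)|\,f(\omega)\,d\omega,
$$
which bounds $|\mathrm{Cov}\{V(s),Z(s)\}|$.

For a real or complex mean-zero Gaussian variable $T$, put $\mathcal W(T)=\exp(T-\tfrac12\mathrm ET^2)$. If $v$ is calibrated, weighting by $\mathcal W\{cV(s_i)\}$ raises the exposure by $c$ throughout $s_i+B$ and moves the confounder by at most $|c|\ell(v)$. Hence
$$
\frac1n\sum_{i=1}^nY_i\,\mathcal W\{cV(s_i)\} \tag{3}
$$
estimates $\Delta(c)$ with bias of order $\ell(v)$.

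The difficulty is that the weight has second moment $\exp\{c^2\,\mathrm{Var}\,V(s)\}$. When the variance of the filter grows as a power of $1/\ell(v)$, balancing these bounds gives only a logarithmic rate.

### 3.2 Extrapolation across scales

Take calibrated filters $v_0,v_1,\dots$ such that, for some $\lambda_1,\lambda_2>0$,
$$
\ell(v_j)\le Ce^{-\lambda_1j},\qquad \|v_j\|_*\le Ce^{\lambda_2j}. \tag{4}
$$
Write $V_{ij}$ for the $j$th filtered field at $s_i$. For complex $t$ define
$$
V_i(t)=(1-t)\sum_{j\ge0}t^jV_{ij},\qquad 
\hat H(t)=\frac1n\sum_{i=1}^nY_i\,\mathcal W\{cV_i(t)\}=\sum_{k\ge0}\hat H_kt^k .
$$
These series converge almost surely for $|t|<e^{-\lambda_2}$. The outcome responds only to the projection of $V_i(t)$ on the local exposure and the confounders, and the projected series converges on the larger disc $|t|<e^{\lambda_1}$. At $t=1$ its leakage is exactly zero. We therefore use
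$$
\hat\Delta(c)=\sum_{k=0}^J\hat H_k,\qquad J=\Big\lfloor\frac{\log n}{2(\lambda_1+\lambda_2)}\Big\rfloor. \tag{5}
$$
This is a weighted mean of the outcomes. The weights are signed and depend only on $V_{i0},\dots,V_{iJ}$ and their covariances. No outcome regression is fitted, and neither $\alpha$ nor $q$ is estimated.

**Proposition 1.** *Under (1), A1–A3 and (4), uniformly over the model,*
$$
\Big\{\mathrm E\sup_{|c|\le c_0}|\hat\Delta(c)-\Delta(c)|^2\Big\}^{1/2}\le n^{-\lambda_1/(2\lambda_1+2\lambda_2)+o(1)}.
$$

The proof is in Supplemental Section S4.

### 3.3 Minimax rates

With the filters of Supplemental Section S1, the exponent in Proposition 1 matches a lower bound for the linear model.

**Theorem 2.** *Assume (1) and A1–A3, and suppose that the relevant limit below exists in $[0,\infty]$. Put*
$$
\theta=\begin{cases}\dfrac{a}{a+\nu},& a=\displaystyle\lim_{r\to\infty}\frac{\log\{1/A(r)\}}{\log r},\quad\text{if }R=0,\\[3ex]
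\dfrac2\pi\arcsin\operatorname{sech}\dfrac{\pi R}{2\phi},&\phi=\displaystyle\lim_{r\to\infty}\frac{\log\{1/A(r)\}}{r},\quad\text{if }R>0,\end{cases}
$$
*with $\theta=0$ when the limit is $0$ and $\theta=1$ when it is infinite. Then*
$$
\rho_n=n^{-\theta/2+o(1)}\qquad\text{and}\qquad\rho_n^{\rm lin}=n^{-\theta/2+o(1)}.
$$

The proof is in Supplemental Section S6.

### 3.4 Unknown exposure spectrum

Let $R=0$ and $A(r)\le C(1+r)^{-a}$ with $0<a<\infty$. Choose an integer $p>\nu+a/2$, let $e_1$ be the first coordinate vector, and form the differences
$$
D_j(s)=\sum_{k=-p}^p(-1)^k\binom{2p}{p+k}X(s+ke^{-j}e_1). \tag{6}
$$
Let $\tilde\Delta$ be the estimator (5) with $\lambda_1=a$, $\lambda_2=\nu$ and two substitutions. First, $V_{ij}$ is replaced by $D_j(s_i)/\hat\gamma_j$, where $\hat\gamma_j=n^{-1}\sum_iD_j(s_i)X(s_i)$. Second, the expectation $\mathrm EV_i(t)^2$ inside $\mathcal W$ is replaced by the corresponding average over sites. This estimator uses at most $2p(J+1)+1=O(\log n)$ exposure values per site, and it depends on the model only through $a$ and $\nu$.

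**Theorem 3.** *In this setting, for every $\kappa>0$,*
$$
\Pr\Big\{\sup_{|c|\le c_0}|\tilde\Delta(c)-\Delta(c)|>n^{-a/(2a+2\nu)+\kappa}\Big\}\to0
$$
*uniformly over all models (1) satisfying A1–A3, including all $f$ allowed by A1.*

The proof is in Supplemental Section S7. Huang (2026) shows that the slope is not identified when both variables are observed on a fixed lattice and the residual spectrum is unknown. Theorem 3 shows that it suffices to refine the exposure alone.

## 4 Examples

The table lists the minimax error, up to $n^{o(1)}$, for five envelopes.

| $A(r)$ | No interference | Interference of range $R>0$ |
|---|---|---|
| $(1+r)^{-a}$ | $n^{-a/(2a+2\nu)}$ | not identified |
| $\exp(-\sqrt r)$ | $n^{-1/2}$ | not identified |
| $\exp\{-r/\log(e+r)\}$ | $n^{-1/2}$ | tends to zero more slowly than any power |
| $\exp(-\phi r)$ | $n^{-1/2}$ | $n^{-\pi^{-1}\arcsin\operatorname{sech}(\pi R/2\phi)}$ |
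| $\exp(-r^2)$ | $n^{-1/2}$ | $n^{-1/2}$ |

The first row contains the common-range bivariate Matérn model of Guan et al. with $\nu_{xz}>\nu_x$, for which $a=2(\nu_{xz}-\nu_x)$. In the parsimonious case with $\nu_z>\nu_x$ this gives $\theta=1-\nu_x/\nu_z$.

In the fourth row, the exponent $\theta/2$ is about $0.38$, $0.27$, $0.13$ and $0.03$ for $R/\phi=1/4$, $1/2$, $1$ and $2$. Accuracy falls quickly once the spillover reaches as far as the confounding. The last row corresponds to Gaussian kernel smoothing, the mechanism used in the simulations of Guan et al.

## 5 Discussion

Within the Gaussian spectral model, linearity of the outcome improves neither the identification condition nor the exponent in Theorem 2. The absence of interference matters much more, because any positive range changes the decay that identification requires from arbitrary to nearly exponential.

Joint Gaussianity cannot simply be dropped. The field $Z=X^2-\mathrm EX^2+\delta$ is uncorrelated with $X$ at every frequency, yet $Y=Z$ cannot be distinguished from a quadratic causal effect.

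We also require error-free exposure values at fine scales, a specified envelope and a growing region. Our results therefore complement the infill theory and do not cover areal data. With interference, the estimator needs the exposure spectrum. We have not determined the $n^{o(1)}$ factor, or the rate for the response to a fixed exposure level.

# Supplementary materials

Constants $C$ may depend on $d,\nu,M,R,A,c_0$ and on fixed auxiliary parameters. They do not depend on $n$, $q$, the sites or the particular model.

## S1 Construction of calibrated filters

**Lemma 1.** *Let $R=0$, $A(r)\le C(1+r)^{-a}$ with $a>0$, and $\gamma_j=\mathrm{Cov}\{D_j(s),X(s)\}$. The filters of the fields $D_j/\gamma_j$ are calibrated and satisfy (4) with $\lambda_1=a$ and $\lambda_2=\nu$.*

*Proof.* The filter of (6) is $d_j(\omega)=\{2-2\cos(e^{-j}\omega_1)\}^p$. It satisfies $0\le d_j\le C\min(1,|e^{-j}\omega|^{2p})$, and it is bounded below on $e^j[1,2]^d$. By A1 and $2p>2\nu+a$,
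$$
\gamma_j=\int d_jf\ge C^{-1}e^{-2\nu j},\qquad \|d_j\|_*\le Ce^{-\nu j},\qquad \ell(d_j)\le Ce^{-(2\nu+a)j}.
$$
Dividing by $\gamma_j$ gives the result. ∎

The next construction uses the quenching-function method of Carleman and of Goluzin and Krylov (1933).

**Lemma 2.** *Let $R\ge0$, $b\ge1$ and $L\ge0$, and let $Q:[0,\infty)\to(-\infty,\infty]$ be nondecreasing. Put $Q_L=\min(Q,L)$ and*
$$
I=\int_{\mathbb R}Q_L\big(\sqrt{b^2+\xi^2}\big)\frac{b\,d\xi}{\pi(b^2+\xi^2)}-Rb .
$$
*There is a calibrated filter with*
$$
\int e^{-Q(|\omega|)}|v|f\,d\omega\le Ce^{-I},\qquad \|v\|_*\le Cb^\nu e^{L-I},
$$
*where $C$ does not depend on $b$, $L$ or $Q$.*

*Proof.* Let $O$ be an analytic function on the upper half-plane such that $\log|O|$ is the Poisson integral of the bounded function $Q_L(\sqrt{b^2+\xi^2})$. Fix an integer $N\ge\nu$ and put
$$
\Omega(\zeta)=e^{\mathrm iR\zeta}\,O(\zeta)\,\zeta\,(\zeta+\mathrm ib)^{-N-1}.
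$$
For real $x$ with $|x|\le R$, the function $g_x(\zeta)=\cos(x\sqrt{b^2+\zeta^2})$ is entire and $g_x(\mathrm ib)=1$. The identity $2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2$ gives $|\operatorname{Im}\sqrt{b^2+\zeta^2}|\le|\operatorname{Im}\zeta|$. Hence $g_x\Omega$ is bounded in the upper half-plane.

Apply Poisson's formula at $\mathrm ib$ and take real parts:
$$
1=\int_{\mathbb R}g_x(\xi)\operatorname{Re}\frac{\Omega(\xi)}{\Omega(\mathrm ib)}\,\frac{b\,d\xi}{\pi(b^2+\xi^2)}=\int_b^\infty\cos(xr)\,w(r)\,dr .
$$
The second equality defines a real function $w$, not depending on $x$, through the substitution $r=\sqrt{b^2+\xi^2}$. We have $|\Omega(\mathrm ib)|=e^Ib(2b)^{-N-1}$ and $|\Omega(\xi)|=e^{Q_L(r)}|\xi|r^{-N-1}$ almost everywhere. Therefore
$$
|w(r)|\le\frac2\pi\,e^{Q_L(r)-I}(2b)^{N+1}r^{-N-2}. \tag{7}
$$

Set $w=0$ on $[0,b]$ and $v(\omega)=w(|\omega|)/\{S_d|\omega|^{d-1}f(\omega)\}$, where $S_d$ is the area of the unit sphere. In polar coordinates, $\int\cos(\omega^Tu)vf\,d\omega=1$ for $|u|\le R$, so $v$ is calibrated.

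The first bound follows by integrating (7) against $e^{-Q}$. For the second, (7) and A1 give
$$
|v|^2f\le Ce^{2(L-I)}b^{2N+2}|\omega|^{2\nu-2N-2-d}\,1(|\omega|\ge b).
$$
The suprema of the right side over unit cubes sum to at most $Ce^{2(L-I)}b^{2\nu}$. ∎

## S2 Oracle weights

All Gaussian variables below lie in one Gaussian Hilbert space or its complexification, with $L^2$ norm $\|\cdot\|$. We use three standard facts (Janson, 1997).

* **(G1)** The map $T\mapsto\mathcal W(T)$ is holomorphic into $L^2$, and $\|\mathcal W(T)\|_{L^4}\le\exp(2\|T\|^2)$. In particular, it is Lipschitz on bounded sets.
* **(G2)** Let $\Pi$ be the projection on a closed real subspace. Conditional expectation given that subspace sends $\mathcal W(T)$ to $\mathcal W(\Pi T)$, and acts on the $k$th Wiener chaos as $\Pi^{\otimes k}$.
* **(G3)** (Cameron–Martin.) For real $T$, reweighting by $\mathcal W(T)$ has the same effect on joint laws as adding $\mathrm{Cov}(T,U)$ to each Gaussian variable $U$.

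Let $\mathcal H_i$ be the closed span of $\{X(s_i+u):u\in B\}$. Let $\Pi_i$ be the projection on the span $\mathcal G_i$ of $\mathcal H_i$ and the components of $Z(s_i)$.

**Lemma 3.** *There is $V_i^\circ\in\mathcal G_i$ with $\|V_i^\circ\|\le C$ such that*
$$
\mathrm EY_i(X+c)=\mathrm E\{Y_i\,\mathcal W(cV_i^\circ)\}\qquad\text{and}\qquad\|\Pi_iV(s_i)-V_i^\circ\|\le\ell(v)
$$
*for every real $c$ and every calibrated filter $v$.*

*Proof.* Let $Z^\perp$ be the residual of $Z(s_i)$ after projection on $\mathcal H_i$, and let $\Sigma=\mathrm{Cov}(Z^\perp)$. By A2, $\Sigma\succeq I_q$. For a calibrated $v$, put $z=\mathrm{Cov}\{Z(s_i),V(s_i)\}$ and
$$
V_i^\circ=\Pi_iV(s_i)-z^T\Sigma^{-1}Z^\perp .
$$
This variable has covariance one with each $X(s_i+u)$, $u\in B$, and covariance zero with $Z(s_i)$. These covariances determine an element of $\mathcal G_i$, so $V_i^\circ$ does not depend on $v$. The first identity is now (G3).

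Next, $\|z^T\Sigma^{-1}Z^\perp\|^2=z^T\Sigma^{-1}z\le|z|^2\le\ell(v)^2$. Finally, take the filter of Lemma 2 with $Q=\log(1/A)$, $b=1$ and $L=0$. It gives $\|V_i^\circ\|\le\|v\|_*+\ell(v)\le C$. ∎

By (G1), the formula $\Delta(c)=n^{-1}\sum_i\mathrm E\{Y_i\mathcal W(cV_i^\circ)\}$ extends $\Delta$ to an entire function, which is bounded by $C$ on $|c|\le2c_0$.

## S3 A variance bound for arbitrary outcomes

For complex numbers $y_i$ and any filter,
$$
\Big\|\sum_iy_iV(s_i)\Big\|^2\le C\|v\|_*^2\sum_i|y_i|^2. \tag{8}
$$
To see this, majorize the indicator of a unit cube by a nonnegative integrable function whose Fourier transform is supported in the open unit ball. Since the sites are separated, the integral of $|\sum_iy_ie^{\mathrm i\omega^Ts_i}|^2$ over the cube is then at most $C\sum_i|y_i|^2$. Summing over cubes gives (8).

The same argument applies to $\hat Z$ with vector coefficients, because $|\alpha|\le A(0)$. Together with A3 it gives
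$$
\Big\|\sum_iy_i^TZ(s_i)\Big\|^2\le C\sum_i|y_i|^2,\qquad y_i\in\mathbb R^q. \tag{9}
$$

We also have
$$
\Big\|\sum_iU_i\Big\|^2\le C\sum_i\|U_i\|^2,\qquad U_i\in\mathcal H_i. \tag{10}
$$
By density it suffices to take $U_i=\int X\,d\mu_i$, with $\mu_i$ finitely supported in $s_i+B$. By A1, $\|\int X\,d\mu\|$ is comparable to the Sobolev norm $\|\mu\|_{H^{-m}}$, where $m=\nu+d/2$.

Let $\chi_i$ be the translate to $s_i$ of a fixed smooth, compactly supported function equal to one on $B$. The supports of the $\chi_i$ have bounded overlap. Hence $\sum_i\|\chi_ig\|_{H^k}^2\le C\|g\|_{H^k}^2$ for each integer $k\ge0$ by Leibniz's rule, and for $k=m$ by interpolation. Now
$$
\Big|\sum_i\int g\,d\mu_i\Big|=\Big|\sum_i\int\chi_ig\,d\mu_i\Big|\le C\|g\|_{H^m}\Big(\sum_i\|\mu_i\|_{H^{-m}}^2\Big)^{1/2},
$$
and (10) follows by duality.

**Lemma 4.** *If $v$ is a complex filter with $\|v\|_*\le\Lambda$, then $n^{-1}\sum_iY_i\mathcal W\{V(s_i)\}$ has variance at most $C(\Lambda)/n$.*

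*Proof.* Constants in this proof may depend on $\Lambda$. Write $V(s_i)=V_i'+\mathrm iV_i''$ in real and imaginary parts. Introduce further independent standard normal variables $N_i',N_i''$, and put
$$
\psi_i=Y_i\,\mathcal W\{V_i'+N_i'+\mathrm i(V_i''+N_i'')\},\qquad \Xi_i=\big(Z(s_i),\,V_i'+N_i',\,V_i''+N_i'',\,\varepsilon_i\big).
$$
Averaging $\psi_i$ over the new variables returns $Y_i\mathcal W\{V(s_i)\}$. It therefore suffices to bound the variance of $\sum_i\psi_i$. By A3 and (G1), $\mathrm E|\psi_i|^2\le C$.

Let $\mathcal K_i$ be the span of $\mathcal H_i$ and the components of $\Xi_i$, with projection $P_i$. Then $\psi_i$ is measurable with respect to $\mathcal K_i$. By (8) and (9), $\|\sum_iy_i^T\Xi_i\|^2\le C\sum_i|y_i|^2$.

Since $\mathrm{Cov}(\Xi_i\mid X)$ is the identity, any $T_i=U_i+y_i^T\Xi_i$ with $U_i\in\mathcal H_i$ satisfies $|y_i|\le\|T_i\|$. It follows that $\|U_i\|\le C\|T_i\|$. With (10), this gives $\|\sum_iT_i\|^2\le C\sum_i\|T_i\|^2$ for all $T_i\in\mathcal K_i$.

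An inequality of this form is equivalent to $\sum_iP_i\preceq C\,\mathrm{Id}$, because the summation map $S$ on $\bigoplus_i\mathcal K_i$ has $SS^*=\sum_iP_i$. For every $k\ge1$,
$$
\sum_iP_i^{\otimes k}\preceq\sum_iP_i\otimes\mathrm{Id}^{\otimes(k-1)}\preceq C\,\mathrm{Id}.
$$
By (G2) and the same equivalence, the $k$th chaos components $\psi_{ik}$ of the $\psi_i$ satisfy $\|\sum_i\psi_{ik}\|^2\le C\sum_i\|\psi_{ik}\|^2$. Summing over $k\ge1$ gives $\mathrm{Var}\sum_i\psi_i\le Cn$. ∎

## S4 Error of the extrapolated estimator

*Proof of Proposition 1.* Fix $0<t_0<e^{-\lambda_2}$ and $1<t_1<e^{\lambda_1}$. Let $c$ be complex with $|c|\le2c_0$. Define
$$
T_i(t)=V_i^\circ+(1-t)\sum_{j\ge0}t^j(\Pi_iV_{ij}-V_i^\circ),\qquad H(t)=\frac1n\sum_i\mathrm E\big[Y_i\,\mathcal W\{cT_i(t)\}\big].
$$
By Lemma 3 and (4),
$$
\|\Pi_iV_{ij}-V_i^\circ\|\le Ce^{-\lambda_1j}. \tag{11}
$$
Thus $T_i$ is analytic on $|t|<e^{\lambda_1}$ and has norm at most $C$ on $|t|\le t_1$. By (G1), $H$ is analytic on the same disc and $|H|\le C$ on $|t|\le t_1$. Its Taylor coefficients therefore satisfy $|H_k|\le Ct_1^{-k}$. Since $T_i(1)=V_i^\circ$,
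$$
\sum_{k\ge0}H_k=H(1)=\Delta(c).
$$

For $|t|\le t_0$ we have $(1-t)\sum_jt^j=1$, so $T_i(t)=\Pi_iV_i(t)$. The outcome $Y_i$ is a function of $\mathcal G_i$ and the independent variable $\varepsilon_i$. Hence (G2) gives $\mathrm E\hat H(t)=H(t)$.

On this smaller disc, the filter of $cV_i(t)$ has $\|\cdot\|_*\le C$ by (4). Lemma 4 then gives $\|\hat H(t)-H(t)\|\le Cn^{-1/2}$. Cauchy's formula on $|t|=t_0$ and Minkowski's inequality give $\|\hat H_k-H_k\|\le Ct_0^{-k}n^{-1/2}$. Therefore
$$
\|\hat\Delta(c)-\Delta(c)\|\le\sum_{k\le J}\|\hat H_k-H_k\|+\sum_{k>J}|H_k|\le C\big(t_0^{-J}n^{-1/2}+t_1^{-J}\big). \tag{12}
$$

The error $\hat\Delta-\Delta$ is entire in $c$. Its supremum on $|c|\le c_0$ is at most twice its mean modulus on $|c|=2c_0$, so (12) also holds for the supremum. Substitute $J$ from (5), and take $t_0$ and $t_1$ arbitrarily close to $e^{-\lambda_2}$ and $e^{\lambda_1}$. ∎

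## S5 Lower bounds in the linear model

**Lemma 5.** *Let $\mu$ be a finite symmetric signed measure on $B$ with Fourier transform $F$, and let $K\in[0,\infty]$. Suppose that*
$$
|F(\omega)|\le A(|\omega|)\ \text{ for }|\omega|<K,\qquad \int_{|\omega|\ge K}F^2f\,d\omega\le1/n .
$$
*Then $\rho_n^{\rm lin}\ge c_0|F(0)|/4$. If $K=\infty$, two linear models with $\Delta(c)=0$ and $\Delta(c)=cF(0)$ give the same law for the data.*

*Proof.* Take $\beta_z=-1$. Let $\delta$ have unit variance and a covariance that vanishes at distances of one or more. In the first model, set the causal measure and $\alpha$ to zero. In the second, use $\mu$ and $\alpha=F\,1(|\omega|<K)$.

Given $X$, the outcomes are independent normal variables with variance $2$. Their means are zero in the first model and $U(s_i)$ in the second, where $U$ has filter $F\,1(|\omega|\ge K)$. Both models satisfy A1–A3, since $\mathrm{Var}\,Y_i\le3$.

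The Kullback–Leibler divergence is $n\,\mathrm{Var}\{U(s)\}/4\le1/4$, and it is zero if $K=\infty$. By Pinsker's inequality, the total variation distance is at most $1/2$. Thus any estimator of $\Delta(c_0)$ errs by at least $c_0|F(0)|/2$ with probability at least $1/4$ in one of the models. ∎

We will pass from one dimension to $d$ dimensions as follows. Let $F_1$ be the Fourier transform of a finite symmetric measure on $[-R',R']$, where $R'<R$. Let $\chi$ be a smooth symmetric probability density supported in the ball of radius $R-R'$. Then
$$
F_1(|\omega|)\,\hat\chi(\omega) \tag{13}
$$
is the Fourier transform of a smooth symmetric function supported in $B$. Indeed, $\cos(x|\omega|)\hat\chi(\omega)$ is the transform of a solution of the wave equation at time $x$, and waves travel at unit speed.

The next lemma uses the harmonic measure that solves the Carleman–Milloux problem (Nevanlinna, 1970), transferred to a strip.

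**Lemma 6.** *Let $R',\phi',\kappa>0$ and $\theta'=(2/\pi)\arcsin\operatorname{sech}(\pi R'/2\phi')$. For each $L\ge0$ there is a finite symmetric measure on $[-R',R']$ whose Fourier transform satisfies*
$$
F_1(0)\ge C^{-1}e^{-(\theta'+2\kappa)L},\qquad |F_1(r)|\le\max(e^{-L},e^{-\phi'r})\quad(r\ge0),
$$
*with $C$ independent of $L$.*

*Proof.* On the strip $0<\operatorname{Im}z<\phi'$ define
$$
\Theta(z)=\frac2\pi\arcsin\frac{\cosh(\pi z/2\phi')}{\cosh(\pi R'/2\phi')} .
$$
The ratio is real only when $\operatorname{Re}z=0$, and there it lies in $(0,1)$. The principal branch therefore makes $\Theta$ analytic, with a continuous extension to the closed strip. It has the following properties.

* On $[-R',R']$ it is real and even, and $\Theta(0)=\theta'$.
* On the rest of the real axis the ratio exceeds one, so $\operatorname{Re}\Theta=1$.
* On $\operatorname{Im}z=\phi'$ the ratio is purely imaginary, so $\operatorname{Re}\Theta=0$.
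* As $|x|\to\infty$, $\operatorname{Re}\Theta(x+\mathrm iy)\to1-y/\phi'$ uniformly in $y$. This holds because $\operatorname{Re}\arcsin w=\pi/2-|\arg w|+o(1)$ as $|w|\to\infty$ with $\operatorname{Re}w\ge0$.

Choose $x_0>R'$ such that $\operatorname{Re}\Theta(\pm x_0+\mathrm iy)\ge1-y/\phi'-\kappa$ for $0\le y\le\phi'$. Put
$$
F_0(r)=\int_{-R'}^{R'}e^{\mathrm irx-L\Theta(x)}\,dx .
$$
Continuity of $\Theta$ at zero gives $F_0(0)\ge C^{-1}e^{-(\theta'+\kappa)L}$.

By Cauchy's theorem, we may replace $[-R',R']$ by the rest of the boundary of the rectangle $[-x_0,x_0]\times[0,\phi']$. The integrand has modulus $e^{-L}$ on the two bottom pieces and $e^{-\phi'r}$ on the top. On the vertical sides its modulus is at most
$$
\exp\{-ry-L(1-y/\phi')+\kappa L\}\le e^{\kappa L}\max(e^{-L},e^{-\phi'r}).
$$
Hence $|F_0(r)|\le Ce^{\kappa L}\max(e^{-L},e^{-\phi'r})$. Take $F_1=F_0/(Ce^{\kappa L})$. ∎

## S6 Identification and minimax exponents

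*Proof of Theorem 1(a).* Consider two models with the same law of $(X,Y_i)$, and translate so that $s_i=0$. Write $X_B=X|_B$. Let the random vector $\xi$ be a basis for the span of the components of $\hat Z(0)$ from both models. It is a function of $X$.

We first show that no nonzero combination of the components of $\xi$ lies in $\mathcal H_i$. Such a combination has the form $\int v(\omega)\mathcal X(d\omega)$ with $|v(\omega)|\le C_vA(|\omega|)$ almost everywhere, for some finite $C_v$.

If $R=0$, membership in $\mathcal H_i$ makes $v$ constant, and (2) forces $v=0$.

If $R>0$, then $v$ is a limit in $L^2(f)$ of Fourier transforms of measures on $B$. By the lower bound in A1, the convergence also holds for tempered distributions. The Paley–Wiener–Schwartz theorem then shows that $v$ is entire of exponential type. The bound on $v$ holds everywhere, because $v$ is continuous and $A$ is monotone. A nonzero entire function $g$ of exponential type that is bounded on the real line satisfies $\int\log|g(r)|/(1+r^2)\,dr>-\infty$ (Koosis, 1988, Chapter III). By (2), $v$ vanishes on every line through the origin, so again $v=0$.

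It follows that $\xi$ given $X_B$ is a nondegenerate Gaussian vector. The joint law of $(X_B,\xi)$ is therefore equivalent to the product of its marginals.

Fix a bounded Borel function $\psi$. In either model $Z(0)=\Gamma\xi+\delta(0)$ for some matrix $\Gamma$. Put
$$
m(x,y)=\mathrm E\,\psi[G_i\{x,\Gamma y+\delta(0),\varepsilon_i\}].
$$
Then $\mathrm E\{\psi(Y_i)\mid X\}=m(X_B,\xi)$. The functions $m$ of the two models agree almost everywhere under the joint law, and hence under the product law. Moreover,
$$
\mathrm E\,\psi\{Y_i(x)\}=\mathrm E\,m(x|_B,\xi),\qquad \mathrm E\,\psi\{Y_i(X+c)\}=\mathrm E\,m(X_B+c,\xi).
$$
By Fubini's theorem, the first quantity is the same in both models for almost every $x$. By (G3) with any calibrated filter, the law of $X_B+c$ is equivalent to that of $X_B$. The law of $(X_B+c,\xi)$ is thus absolutely continuous with respect to the product law, and the second quantity also agrees. Taking a countable determining family of functions $\psi$ proves identification.

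For consistency, apply Lemma 2 with $Q=\log(1/A)$. If $R=0$, then $I\ge\min\{Q(b),L\}$. If $R>0$, then $I\to\infty$ as $L\to\infty$ with $b=1$, by (2) and monotone convergence. In both cases there are calibrated filters with arbitrarily small leakage.

Fix one with $\ell(v)\le1$. For complex $|c|\le2c_0$, the estimator (3) has bias at most $C\ell(v)$, by (G1), (G2) and Lemma 3. Its variance tends to zero uniformly by Lemma 4. Passing to the supremum over $c$ as in Section S4 gives $\limsup\rho_n\le C\ell(v)$. Hence $\rho_n\to0$. ∎

*Proof of Theorem 1(b).* If $R=0$, apply Lemma 5 with $K=\infty$ and $F\equiv\inf A>0$.

If $R>0$, we use Ingham's construction. Let $Q=\max\{\log(1/A),0\}$ and $k_j=\lceil Q(2^{j+1})\rceil$. Failure of (2) and monotonicity give $\sum_jk_j2^{-j}<\infty$. Choose $j_0$ with $e\sum_{j\ge j_0}k_j2^{-j}\le R/2$. Then
$$
F_1(r)=\prod_{j\ge j_0}\Big\{\frac{\sin(e2^{-j}r)}{e2^{-j}r}\Big\}^{k_j}
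$$
is the characteristic function of a symmetric distribution on $[-R/2,R/2]$.

For $2^j\le r<2^{j+1}$ with $j\ge j_0$, we have $|F_1(r)|\le e^{-k_j}\le A(r)$. Hence $|F_1|\le CA$ on $[0,\infty)$. Apply Lemma 5 with $K=\infty$ to the function (13) divided by $C$. ∎

*Proof of Theorem 2, upper bounds.* If $\theta=0$, it suffices that $\Delta$ is bounded. If $R=0$ and $a>0$, apply Lemma 1 and Proposition 1 with any $0<a'<a$, and let $a'\uparrow a$.

Now let $R>0$ and $0<\phi'<\phi$, so that $A(r)\le Ce^{-\phi'r}$. Define $\tau\in(0,\pi/2)$ by $\sin\tau=\operatorname{sech}(\pi R/2\phi')$. Equivalently, $\log\cot(\tau/2)=\pi R/2\phi'$. Apply Lemma 2 with $Q(r)=\phi'r$ and $b=(L/\phi')\sin\tau$. The substitution $\xi=b\cot\vartheta$ gives
$$
I=\frac2\pi\int_0^{\pi/2}\min\Big(\frac{\phi'b}{\sin\vartheta},L\Big)d\vartheta-Rb=\frac2\pi\Big\{L\tau+\phi'b\log\cot\frac\tau2\Big\}-Rb=\frac{2\tau}\pi L .
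$$
Take $L=j+j_0$, with $j_0$ large enough that $b\ge1$. The resulting filters satisfy (4) with $\lambda_1=2\tau/\pi$ and any $\lambda_2>1-\lambda_1$. Proposition 1 gives $\rho_n\le n^{-\tau/\pi+o(1)}$. Let $\phi'\uparrow\phi$.

*Lower bounds.* If $\theta=1$, apply Lemma 5 with $K=0$ and $F\equiv C^{-1}n^{-1/2}$.

If $R=0$ and $a<\infty$, fix $a'>a$. Take $K=n^{1/(2a'+2\nu)}$ and $F\equiv C^{-1}K^{-a'}$. For large $n$ we have $F\le A(K)$. Also $\int_{|\omega|\ge K}f\le CK^{-2\nu}$, so Lemma 5 applies when the constant in $F$ is large enough. This gives $\rho_n^{\rm lin}\ge C^{-1}n^{-a'/(2a'+2\nu)}$. Let $a'\downarrow a$.

If $R>0$ and $\phi<\infty$, fix $\phi'>\phi$, $0<R'<R$ and $\kappa>0$. Then $A(r)\ge C^{-1}e^{-\phi'r}$ for all $r$. Take $F_1$ from Lemma 6 with $L=\frac12\log n$, and put $K=L/\phi'$. The function (13) is bounded in modulus by $e^{-\phi'|\omega|}$ for $|\omega|<K$ and by $n^{-1/2}$ elsewhere. A fixed small multiple of it therefore satisfies the conditions of Lemma 5, and
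$$
\rho_n^{\rm lin}\ge C^{-1}n^{-\theta'/2-\kappa}.
$$
Let $\phi'\downarrow\phi$, $R'\uparrow R$ and $\kappa\downarrow0$. Since $\rho_n^{\rm lin}\le\rho_n$, the theorem follows. ∎

## S7 Estimation with an unknown exposure spectrum

*Proof of Theorem 3.* Let $V_{ij}=D_j(s_i)/\gamma_j$, as in Lemma 1. Fix $0<a'<a$, $0<t_0<e^{-\nu}$ and $1<t_1<e^{a'}$. Throughout, $|t|=t_0$ and $|c|=2c_0$, and all probability statements are uniform over the model.

For two real filters $v,v'$, Isserlis' formula and (8) give
$$
\mathrm{Var}\Big\{\frac1n\sum_iV(s_i)V'(s_i)\Big\}\le C\|v\|_*^2\|v'\|_*^2/n . \tag{14}
$$

*Estimated calibration.* The estimator uses $(1+\hat\eta_j)V_{ij}$, where $1+\hat\eta_j=\gamma_j/\hat\gamma_j$. By (14), $\hat\gamma_j/\gamma_j$ has mean one and variance at most $Ce^{2\nu j}/n$. Let
$$
\mathcal B=\{\eta\in\mathbb R^{J+1}:|\eta_j|\le e^{-a'j}/2\ \text{ for }0\le j\le J\}.
$$
Chebyshev's inequality gives $\Pr(\hat\eta\notin\mathcal B)\le Ce^{2(\nu+a')J}/n\to0$.

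For fixed $\eta$, let $\hat H^\eta$ be $\hat H$ with $V_{ij}$ replaced by $(1+\eta_j)V_{ij}$ for $j\le J$, and put $H^\eta=\mathrm E\hat H^\eta$. For $\eta\in\mathcal B$, the modified variables satisfy (11) with $\lambda_1=a'$, because $\|\Pi_iV_{ij}\|\le C$. The argument of Section S4 shows that $H^\eta$ extends analytically to $|t|\le t_1$, is bounded there by $C$, and has $H^\eta(1)=\Delta(c)$.

*Uniformity over $\mathcal B$.* The difference $\hat H^\eta(t)-H^\eta(t)$ is entire in $\eta\in\mathbb C^{J+1}$. By Lemma 4, its $L^2$ norm is at most $Cn^{-1/2}$ when all $|\eta_j|\le1$. By Cauchy's formula, each of its Taylor coefficients in $\eta$ obeys the same bound. Summing the Taylor series gives
$$
\Big\|\sup_{\eta\in\mathcal B}|\hat H^\eta(t)-H^\eta(t)|\Big\|\le Cn^{-1/2}\prod_{j\ge0}\big(1-e^{-a'j}/2\big)^{-1}\le Cn^{-1/2}. \tag{15}
$$

*Estimated normalization.* Filters with $j>J$ do not affect the Taylor coefficients in $t$ of order at most $J$. Hence $\tilde\Delta(c)$ is the sum of those coefficients for the function
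$$
\tilde H(t)=\hat H^{\hat\eta}(t)\exp\{-c^2S(t)/2\},
$$
where $S(t)$ is the sample second moment of the modified $V_i(t)$ minus its population second moment, evaluated at $\eta=\hat\eta$. On the event $\hat\eta\in\mathcal B$,
$$
\sup_{|t|=t_0}|S(t)|\le16\sum_{j,k\ge0}t_0^{j+k}\Big|\frac1n\sum_i\{V_{ij}V_{ik}-\mathrm E(V_{ij}V_{ik})\}\Big|=O_p(n^{-1/2}),
$$
by (14) and $t_0e^\nu<1$.

Combining this with (15), the mean of $|\tilde H(t)-H^{\hat\eta}(t)|$ over the circles $|t|=t_0$ and $|c|=2c_0$ is $O_p(n^{-1/2})$. Cauchy's formula in $t$ and $c$, as in Section S4, now gives
$$
\sup_{|c|\le c_0}|\tilde\Delta(c)-\Delta(c)|=O_p\big(t_0^{-J}n^{-1/2}+t_1^{-J}\big).
$$
Taking $a'$, $t_0$ and $t_1$ sufficiently close to $a$, $e^{-\nu}$ and $e^{a}$ completes the proof. ∎
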